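# A Pigeonhole Proof of the Capacity Bound for Layered Neural Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a layered neural network whose activation is a continuous function into $[-1,1]$. Martin showed that if a set of patterns imposes more scalar equations than the network has weights and shifts, then every achievable response is unstable: it is omitted by some arbitrarily small continuous perturbation of the map from parameters to responses. His proof quotes dimension theory.

This paper gives a short, self-contained proof of the same theorem. Each equation is perturbed, by a single formula, so that it can hold only when some parameter lies in a set of numbers reserved for that equation. The pigeonhole principle does the rest. No dimension theory, smoothing, measure, or compactness is used. The proof also shows that no choice of parameters satisfies more of the perturbed equations than there are parameters.

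## 1. INTRODUCTION

The capacity of a feed-forward network has been measured in several ways. References 1 and 2 treat networks of threshold or rectified linear units. Reference 3 uses Sard's theorem to bound the capacity of two-layer networks with continuously differentiable activations. A 1989 report by Martin (Reference 4) gives a bound for any number of layers and any continuous activation into $[-1,1]$. Its main result, Theorem 4.2 there, says that if the equations of learning outnumber the parameters, then an arbitrarily small perturbation leaves them without a solution. Martin deduces this from a theorem in the book of Hurewicz and Wallman (Reference 5, p. 75), and that theorem carries all of the difficulty.

Here Martin's theorem is proved in full from four elementary facts:

- the rationals are countable and dense;
- $\sqrt2$ is irrational;
- the distance to a set is a continuous function;
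- $d$ numbers can meet at most $d$ members of a family of disjoint sets.

Two other known arguments bear on the problem. The usual way to avoid dimension theory is to smooth the map and show that the smooth image has measure zero (see Reference 6, Section 3). The argument closest to ours is van Mill's upper bound for the dimension of a compact cube (Reference 7), as presented by Müger (Reference 8, Proposition 4.3). The disjoint dense sets, the boxes with endpoints in them, and the pigeonhole count are taken from there. Assigning each point to the first member of a countable cover is a standard device for zero-dimensional spaces (Reference 9, Section 1.2), and the link between separating sets and unstable values is classical (Reference 5, Chapter VI). The contribution of this paper is to combine these ideas into one direct construction, Equation 4.4, which gives the perturbation on the whole unbounded parameter space with no intermediate theory.

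Section 2 describes the networks, and Section 3 the equations to be solved. Section 4 contains the entire proof, an example, and a comparison with the earlier arguments. Section 5 records two further consequences of the construction, the second of which is checked in the Appendix. Section 6 is a summary.

## 2. THE NETWORK AND ITS TRANSFER FUNCTION

Let $I=[-1,1]$, and let the activation $S:\mathbb R\to I$ be continuous. It need not be monotone or differentiable. It acts on vectors one coordinate at a time.

A network with *architecture* $\bar m=(m_1,\dots,m_{L+1})$ has $m_l$ neurons in layer $l$. It is specified by real $m_{l+1}\times m_l$ weight matrices $W_l$ $(1\le l\le L)$ and shift vectors $\beta_l\in\mathbb R^{m_l}$ $(1\le l\le L+1)$. An input $u\in\mathbb R^{m_1}$ produces the layer outputs

$$z_1=S(u+\beta_1),\qquad z_{l+1}=S(W_lz_l+\beta_{l+1})\quad(1\le l\le L).\tag{2.1}$$

Collect the weights into $W\in\mathbb R^M$ and the shifts into $B\in\mathbb R^N$, where

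$$M=\sum_{l=1}^{L}m_lm_{l+1},\qquad N=\sum_{l=1}^{L+1}m_l.\tag{2.2}$$

The *transfer function* is $T_{W,B}(u)=z_{L+1}$.

## 3. THE EQUATIONS OF LEARNING

Fix input patterns $u_1,\dots,u_k$ and let the parameters vary. This defines

$$F:\mathbb R^{M+N}\to I^{k\,m_{L+1}},\qquad F(W,B)=\big(T_{W,B}(u_1),\dots,T_{W,B}(u_k)\big).\tag{3.1}$$

If $y=(v_1,\dots,v_k)$ lists the desired responses, the *equations of learning* are

$$F(W,B)=y.\tag{3.2}$$

They are $k\,m_{L+1}$ scalar equations in $M+N$ unknowns.

**Remark 3.1** - The map $F$ is built from sums, products, and $S$, so it is continuous. No other property of $F$ will be needed. ////

(The mark //// closes proofs, remarks, and examples.)

## 4. THE CAPACITY BOUND

Comparing equations with unknowns leads to Martin's inequality

$$k\le\frac{M+N}{m_{L+1}}.\tag{4.1}$$

The following notion expresses what goes wrong when it fails. The symbol $\|\cdot\|$ denotes the Euclidean norm.

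**Definition 4.1** (Reference 5, p. 74) - A value $y$ of a continuous map $f:\mathbb R^d\to I^n$ is *unstable* if, for every $\delta>0$, some continuous $g:\mathbb R^d\to I^n$ satisfies $\|g(x)-f(x)\|<\delta$ and $g(x)\ne y$ for all $x\in\mathbb R^d$.

The plan is to make each equation that holds use up one unknown. We begin with a single equation.

**Proposition 4.1** - Let $f:\mathbb R^d\to I$ be continuous, let $c\in\mathbb R$ and $\varepsilon>0$, and let $E\subset\mathbb R$ be countable and dense. There is a continuous $g:\mathbb R^d\to I$ with $|g-f|\le\varepsilon$ such that every solution of $g(x)=c$ has a coordinate in $E$.

**Proof** - Put $a=\max(f-\varepsilon,-1)$ and $b=\min(f+\varepsilon,1)$. Then $a<b$, so at each point $b>c$ or $a<c$. By continuity and the density of $E$, each point therefore lies in an open box, with all endpoints in $E$, such that

$$b>c\ \text{ throughout the box}\qquad\text{or}\qquad a<c\ \text{ throughout the box}.\tag{4.2}$$

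There are countably many such boxes. List them as $U_1,U_2,\dots$, and call the earliest one containing a point the *first box* of that point. Let $P$ be the set of points whose first box satisfies the left alternative of Condition 4.2, and let $P'=\mathbb R^d\setminus P$. Then

$$b>c\ \text{ on }P,\qquad a<c\ \text{ on }P'.\tag{4.3}$$

Let $h(x)=\operatorname{dist}(x,P')-\operatorname{dist}(x,P)$, where the distance to the empty set is taken to be 1, and define

$$g=\max\big(a,\ \min(b,\ c+h)\big).\tag{4.4}$$

This function is continuous and $a\le g\le b$. Hence it maps into $I$, and $|g-f|\le\varepsilon$.

Suppose that $x$ has no coordinate in $E$. Then $x$ is on the boundary of none of the boxes. So, if $U_j$ is its first box,

$$V=U_j\setminus\big(\overline{U}_1\cup\dots\cup\overline{U}_{j-1}\big)$$

is an open neighborhood of $x$. All points of $V$ have first box $U_j$, so $V\subset P$ or $V\subset P'$. Now use Inequalities 4.3.

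- If $V\subset P$, then $h(x)>0$, and $g(x)\ge\min\big(b(x),\,c+h(x)\big)>c$.
- If $V\subset P'$, then $h(x)<0$, and $g(x)\le\max\big(a(x),\,c+h(x)\big)<c$.

In both cases $g(x)\ne c$. ////

**Theorem 4.1** - Let $f:\mathbb R^d\to I^n$ be continuous, let $y\in I^n$, and let $\delta>0$. There is a continuous $g:\mathbb R^d\to I^n$ such that, at every $x$, we have $\|g(x)-f(x)\|<\delta$ and at most $d$ of the equations $g_i(x)=y_i$ hold.

**Proof** - The sets $E_i=\mathbb Q+i\sqrt2$ $(i=1,\dots,n)$ are countable, dense, and pairwise disjoint. Obtain $g_i$ from Proposition 4.1, applied to $f_i$ with $c=y_i$, $\varepsilon=\delta/(2n)$, and $E=E_i$. Then $\|g(x)-f(x)\|<\delta$. If $g_i(x)=y_i$, then $x$ has a coordinate in $E_i$. Since $x$ has $d$ coordinates and the $E_i$ are disjoint, this happens for at most $d$ indices $i$. ////

**Theorem 4.2** (Martin, Reference 4, Theorem 4.2) - Let $S:\mathbb R\to I$ be continuous, and let the architecture and the $k$ input patterns be arbitrary. If $k>(M+N)/m_{L+1}$, then all values of the map $F$ in Equation 3.1 are unstable.

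**Proof** - Given a value $y$ and $\delta>0$, apply Theorem 4.1 to $F$, with $d=M+N$ and $n=k\,m_{L+1}$. Since $n>d$, at every point at least one equation $g_i(x)=y_i$ fails. Thus $g$ omits $y$. ////

**Example 4.1** - Take the unshifted network $T_w(u)=\tanh(w\tanh u)$, which has one parameter, and the inputs $1$ and $-1$. Ask for the responses $c$ and $-c$, where $|c|<1$. Because $T_w$ is odd, one value of $w$ solves both equations. The construction above moves all roots of the first equation into $\mathbb Q+\sqrt2$ and all roots of the second into $\mathbb Q+2\sqrt2$, which destroys the coincidence.

Each left-hand side ranges over all of $(-1,1)$. By the intermediate value theorem, each equation taken alone keeps a root under every continuous perturbation of uniform size less than $1-|c|$. So the count $d=1$ in Theorem 4.1 cannot be lowered here. ////

**Remark 4.1** - Proofs of this theorem should be compared together with the results they quote. The earlier routes require the following.

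(a) *Dimension theory* (References 4 and 5). One needs a definition of dimension, the bound $\dim\mathbb R^d\le d$, the separation theorems for spaces of a given dimension, and the theorem on unstable values derived from them.

(b) *Smoothing* (sketched in Reference 6). One first approximates $F$ by a smooth map, uniformly on an unbounded domain. Since $F$ need not be uniformly continuous, this is done with a locally finite smooth partition of unity. One then proves that a smooth image of $\mathbb R^d$ in $\mathbb R^n$ has measure zero for $d<n$, whereas a ball does not. Finally one shrinks and translates the map so that it misses $y$ and stays in the cube. The outline is brief only because the approximation theorem and the measure lemma are quoted, and the latter already contains the smooth case of the problem.

(c) *Separation in a cube* (References 7 and 8). This is elementary, but it uses finite subcovers and yields separating sets in a compact cube. Two further steps are needed to reach Theorem 4.2. The first is the passage to $\mathbb R^d$, for which Reference 8 (Remark 4.8, item 3) appeals to the sum theorem of dimension theory. The second is the conversion of separating sets into a small perturbation.

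The proof above uses none of the tools in (a) or (b), and it absorbs both extra steps in (c). Only finitely many boxes precede a given one, and this fact replaces compactness, local finiteness, and the sum theorem. Equation 4.4 gives continuity, closeness to $f$, and range in $I$ all at once, with no separate case for values on the boundary of the cube. ////

## 5. APPLICATIONS

Martin calls $C(\bar m)=(M+N)/m_{L+1}$ the *capacity* of the architecture. When $k>C(\bar m)$, Theorem 4.2 says that a perturbed system always misses at least one pattern. Theorem 4.1 gives more, since one perturbation controls all subsets of the patterns.

**Theorem 5.1** - Let $S:\mathbb R\to I$ be continuous. Fix any $k$ input patterns, desired responses $v_1,\dots,v_k\in I^{m_{L+1}}$, and $\delta>0$. There is a continuous map

$$G=(G_1,\dots,G_k):\mathbb R^{M+N}\to(I^{m_{L+1}})^k,$$

everywhere within $\delta$ of $F$, such that each $(W,B)$ satisfies $G_j(W,B)=v_j$ for at most $C(\bar m)$ indices $j$.

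**Proof** - Take $G$ from Theorem 4.1. A point that matches $r$ responses satisfies at least $r\,m_{L+1}$ scalar equations, so $r\,m_{L+1}\le M+N$. ////

**Remark 5.1** - As in Reference 4, perturbations are taken among all continuous maps into the cube. It is not claimed that $G$ comes from another network. ////

The same construction allows constraints on the parameters, tolerances that vary from point to point, and infinitely many equations.

**Proposition 5.1** - Let $X$ be any subset of $\mathbb R^d$. For $i=1,2,\dots$, let $f_i:X\to I$ and $\varepsilon_i:X\to(0,\infty)$ be continuous, and let $c_i\in\mathbb R$. There are continuous $g_i:X\to I$ with $|g_i-f_i|\le\varepsilon_i$ such that each $x\in X$ satisfies at most $d$ of the equations $g_i(x)=c_i$. Each $g_i$ can be chosen without knowledge of the other equations.

**Proof** - See Appendix.

In particular, new patterns can be added without changing the perturbations already made for the old ones.

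## 6. SUMMARY AND CONCLUSIONS

Martin's instability theorem was proved for every architecture and every continuous activation into $[-1,1]$, with approximation uniform over the whole parameter space. The proof consists of one construction for a single scalar equation, followed by a count. After the perturbation, each equation that holds requires a parameter of its own. The informal comparison of equations with unknowns behind Inequality 4.1 thus becomes a literal use of the pigeonhole principle.

## Appendix

### PROOF OF PROPOSITION 5.1

Fix $i$, and put $c=c_i$, $E=\mathbb Q+i\sqrt2$, $a=\max(f_i-\varepsilon_i,-1)$, and $b=\min(f_i+\varepsilon_i,1)$. The functions $a$ and $b$ are continuous on $X$, and $a<b$.

List the open boxes $U$ with endpoints in $E$ for which $b>c$ throughout $U\cap X$ or $a<c$ throughout $U\cap X$. They cover $X$. Let $P$ consist of the points of $X$ whose first box satisfies the former condition, and let $P'=X\setminus P$. Inequalities 4.3 hold. Define $h$ as before and $g_i$ by Equation 4.4. Then $g_i$ is continuous on $X$, and $a\le g_i\le b$.

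If $x\in X$ has no coordinate in $E$, the neighborhood $V$ in the proof of Proposition 4.1 satisfies $V\cap X\subset P$ or $V\cap X\subset P'$. In the first case $h(x)>0$ and $g_i(x)>c$. In the second, $h(x)<0$ and $g_i(x)<c$.

Hence $g_i(x)=c_i$ forces a coordinate of $x$ into $\mathbb Q+i\sqrt2$. These sets are pairwise disjoint for $i=1,2,\dots$, so at most $d$ equations hold at $x$. The construction of $g_i$ used only $X$, $i$, $f_i$, $\varepsilon_i$, and $c_i$. ////
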